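# Bayes-Ball Without Paths

Claude

*Autonomous unpublished manuscript*

# (a Direct Proof that the Marks Determine Irrelevance in Belief Networks)

## Abstract

The Bayes-ball algorithm reads conditional irrelevance off a belief network with deterministic nodes: a node is irrelevant to the query exactly when it receives no bottom mark. The original proof translates the ball's movements into active paths and then invokes the soundness and completeness of D-separation.

This paper proves the theorem from the definition of a belief network, with one short induction for each direction. The main new ingredient is a coin-matching model in which each of the four marking rules is a one-line deduction. It shows that all bottom-marked nodes are relevant at once, with no path to select and no correlation to compute. The correctness of the requisite sets follows from the same arguments.

## 1 Introduction

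The graph of a belief network can show that a variable has no bearing on a query before any states or probabilities have been chosen. The Bayes-ball algorithm (Shachter 1998) finds all such variables in linear time by marking the tops and bottoms of nodes. The main theorem of that paper, its Theorem 2, makes two assertions. The nodes without a bottom mark are jointly irrelevant in every distribution that the network allows (*soundness*). Each node with a bottom mark is relevant in some such distribution (*completeness*).

The published proof is brief because it takes both assertions from the D-separation theorem (Geiger et al 1990). A full proof along the usual lines must relate the ball to active paths, show that blocked paths imply independence, and turn an active path into a dependent distribution. Each step must also account for functionally determined nodes.

This paper works with the marks alone. Soundness comes from dividing the network into two sides, an idea with precedents described in Section 2.2. Completeness comes from a model that passes sets of coin faces down the arcs. On a suitable event, a top mark means "this node has seen no 1" and a bottom mark means "this node has seen a 0." The theorem is obtained in full, with deterministic nodes, overlapping query sets, and no assumption of positivity or discreteness.

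Section 2 fixes the notation and reviews earlier proofs. Section 3 states the marking rules and proves the theorem. Section 4 derives the requisite sets.

## 2 Notation and Framework

### 2.1 Irrelevance

A *structured belief network* $B=(N,A,F)$ is a finite directed acyclic graph $(N,A)$ with a set $F\subseteq N$ of *deterministic* nodes. The other nodes are *probabilistic*. Node $i$ carries a variable $X_i$, and $Pa(\cdot)$ denotes the parents of a node or of the nodes in a set. Number the nodes $1,\dots,n$ so that parents precede children.

A distribution *admits a directed factorization* with respect to $B$ if $X_i$ is a function of $X_{Pa(i)}$ for each $i\in F$, and $\Pr\{X_N\}=\prod_i\Pr\{X_i\mid X_{Pa(i)}\}$. By the chain rule, the product formula says that

$$\Pr\{X_i\mid X_1,\dots,X_{i-1}\}=\Pr\{X_i\mid X_{Pa(i)}\}\quad\text{for all } i. \tag{1}$$

Write $U\perp V\mid Z$ when $\Pr\{U\mid V,Z\}=\Pr\{U\mid Z\}$. For variables that are not discrete, such equations are understood almost surely, event by event. We use three elementary properties (Dawid 1979):

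- The relation is symmetric in $U$ and $V$.
- It holds as soon as $\Pr\{U\mid V,Z\}$ is a function of $Z$ alone.
- It persists when $V$ is replaced by a function of $(V,Z)$, or $U$ by a function of $(U,Z)$.

For arbitrary $J,K,L\subseteq N$, we say that $X_J$ is *irrelevant* to $X_L$ given $X_K$ in $B$, written $X_J\perp_B X_L\mid X_K$, if $X_J\perp X_L\mid X_K$ in every distribution admitting a directed factorization. As in Shachter (1998), the possible states are not part of $B$. The nodes in $K$ are called *observed*.

### 2.2 D-separation and Earlier Proofs

None of the results in this subsection is used in the proofs below.

Soundness of d-separation has been proved by induction from the rules of conditional independence (Verma and Pearl 1988; Forré 2021), through the moral graph of an ancestral set (Lauritzen et al 1990), and through disconnection in a pruned graph or diagram (Darwiche 2009; Fritz and Klingler 2022; Di Guardia et al 2026). Deterministic nodes are handled by a stronger path criterion (Geiger et al 1990) or by first transforming the graph (Shachter 1991).

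The closest precedent for our soundness argument is De Lara et al (2021, Proposition 6). They show that d-separation amounts to splitting the observed nodes into two parts so that two ancestral closures are disjoint. Heymann et al (2021) derive independence from such a splitting. Lemma 1 below observes that the marks already provide one, and lets the two sides share deterministic nodes. The induction that follows it is in the style of Verma and Pearl.

The larger saving is in completeness. The argument of Geiger and Pearl (1988) selects an active path with the fewest head-to-head nodes and joins each of those nodes to a nearest observed descendant. Two rerouting arguments show that the resulting subgraph is singly connected. A Gaussian distribution is then placed on it, checked against the network, and shown to be dependent by a determinant. Witnesses for different statements can afterwards be combined in a product. Deterministic nodes are covered by Geiger et al (1990), and Meek (1995) gives stronger results for discrete variables.

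The model in Section 3.2 is defined on the whole network, so it does not matter how paths intersect. It generalizes the familiar example of two coins and a prize for a match, which appears in Shachter (1998, Section 2.1). Each node sees the coins of what Zhang et al (2026) call its unblocked ancestors, in their non-probabilistic semantics for d-separation. I am not aware of an earlier use of this model to prove completeness.

## 3 The Bayes-Ball Algorithm

This section states the algorithm as four rules, introduces the coin model, and proves the theorem.

### 3.1 The Marking Rules

**Algorithm 1 (Bayes-Ball)** *Given $B$ and $J,K\subseteq N$, begin with no marks. Say that a node is visited from a child if it is in $J$ or has a child marked on top. Say that it is visited from a parent if it has a parent marked on the bottom. Apply these rules until no new mark results.*

1. *An unobserved node visited from a child is marked on top.*
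2. *An unobserved probabilistic node visited from a child is marked on the bottom.*
3. *An observed node visited from a parent is marked on top.*
4. *An unobserved node visited from a parent is marked on the bottom.*

These are steps 3(c)i, 3(c)ii, 3(d)i and 3(d)ii of Algorithm 2 in Shachter (1998), whose schedule applies them while crossing each arc at most once in each direction. Placing a mark never disables a rule, so the order of application does not affect the result.

Let $T$ be the final set of nodes marked on top and $S$ the final set marked on the bottom. Only unobserved nodes receive bottom marks, so $S\cap K=\emptyset$.

### 3.2 The Coin Model

Toss an independent fair coin at each unobserved probabilistic node $i$, and record the result as $C_i=\{0\}$ or $C_i=\{1\}$. At all other nodes put $C_i=\emptyset$. The set of faces *seen* by node $i$ is defined recursively by

$$Y_i=C_i\cup\bigcup_{p\in Pa(i)\setminus K}Y_p. \tag{2}$$

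An unobserved node reports what it sees. An observed node reports only whether it sees a mismatch:

$$X_i=\begin{cases}Y_i & \text{if } i\notin K,\\ \textit{alarm} & \text{if } i\in K \text{ and } Y_i=\{0,1\},\\ \textit{quiet} & \text{if } i\in K \text{ and } Y_i\ne\{0,1\}.\end{cases}$$

Each $X_i$ is a function of $X_{Pa(i)}$ and its own coin, and deterministic nodes have no coin. The model therefore admits a directed factorization with respect to $B$. We will use two events:

- $E$: every observed node is quiet. This specifies one value of $X_K$.
- $H$: no node in $J\setminus K$ sees a 1. This is determined by $X_J$.

As an example, take $j\to k\leftarrow l$ with $j$ and $l$ probabilistic, $J=\{j\}$ and $K=\{k\}$. Suppose that $E$ and $H$ occur. Node $j$ sees no 1, so its coin shows 0. Node $k$ sees that 0 and is quiet, so it sees no 1. Hence $l$ sees no 1, and its coin shows 0. These deductions occur in the same order as the marks.

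### 3.3 Bayes-Ball Proofs

**Lemma 1 (Two Sides)** *Let $Q=N\setminus\bigl(S\cup(T\cap K)\bigr)$. Then:*

*(a) $J\cup Pa(T)\subseteq T\cup K$;*

*(b) $Pa(Q)\subseteq N\setminus S=Q\cup K$;*

*(c) $K\subseteq T\cup Q$ and $T\cap Q\subseteq F\setminus K$.*

**Proof:** Part (a) is Rule 1. By Rules 3 and 4, every child of a node in $S$ lies in $S\cup(T\cap K)$, so no node in $Q$ has a parent in $S$. Since $S\cap K=\emptyset$, we have $N\setminus S=Q\cup K$ and $K\subseteq T\cup Q$. Finally, a node in $T\cap Q$ is unobserved, so its top mark came from Rule 1. It has no bottom mark, so by Rule 2 it is deterministic. □

**Lemma 2 (Meaning of the Marks)** *In the coin model, if $E$ and $H$ occur, then $1\notin Y_i$ for all $i\in T$ and $0\in Y_i$ for all $i\in S$.*

**Proof:** Use induction on the order in which the marks are placed.

Suppose that an unobserved node $i$ is visited from a child. Either $i\in J$, or by (2) $Y_i\subseteq Y_c$ for a child $c$ already marked on top. In both cases $1\notin Y_i$, as Rule 1 requires. If $i$ is also probabilistic, then $Y_i\supseteq C_i\neq\emptyset$, so $0\in Y_i$, as Rule 2 requires.

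Suppose that $i$ is visited from a parent $p$. Then $p$ is already marked on the bottom and is unobserved, so $0\in Y_p\subseteq Y_i$, as Rule 4 requires. If $i$ is observed then it is quiet, so $1\notin Y_i$, as Rule 3 requires. □

**Theorem 1 (Bayes-Ball Irrelevance)** *For every structured belief network $B=(N,A,F)$ and all $J,K,L\subseteq N$,*

$$X_J\perp_B X_L\mid X_K\iff L\cap S=\emptyset.$$

**Proof:** *Completeness.* Suppose that $l\in L\cap S$, and take the coin model, in which $X_l=Y_l$. If all coins show 0, then $E$ and $H$ both occur, so we may condition on them. If all coins show 1, then $E$ occurs and $0\notin X_l$. Together with Lemma 2, this gives

$$\Pr\{0\in X_l\mid E\}<1=\Pr\{0\in X_l\mid E,H\}.$$

Thus $X_J\perp X_L\mid X_K$ fails in this model.

*Soundness.* Suppose that $L\cap S=\emptyset$, and take any distribution admitting a directed factorization. Let $U_i$, $V_i$ and $Z_i$ list those of $X_1,\dots,X_i$ whose nodes lie in $T$, $Q$ and $K$, respectively. We show by induction that

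$$U_i\perp V_i\mid Z_i. \tag{3}$$

This is trivial for $i=0$. Assume it for $i-1$, and write $U,V,Z$ for the lists at that stage.

- Suppose that $i\in Q\setminus T$. By Lemma 1(b), $X_{Pa(i)}$ is part of $(V,Z)$, so (1) gives $X_i\perp U\mid V,Z$. Hence
$$\Pr\{U\mid V,Z,X_i\}=\Pr\{U\mid V,Z\}=\Pr\{U\mid Z\}.$$
Whether or not $i$ is observed, the left side is $\Pr\{U_i\mid V_i,Z_i\}$ and the right side is a function of $Z_i$. This proves (3). The case $i\in T\setminus Q$ is symmetric, using Lemma 1(a).
- Suppose that $i\in T\cap Q$. By Lemma 1, $Z_i=Z$, and $X_i$ is both a function of $(U,Z)$ and a function of $(V,Z)$. It can therefore be appended to both $U$ and $V$.
- Suppose that $i\notin T\cup Q$. Then $i\notin K$ by Lemma 1(c), and no list changes.

At $i=n$ we obtain $X_T\perp X_Q\mid X_K$. Since $J\subseteq T\cup K$ and $L\subseteq Q\cup K$, it follows that $X_J\perp X_L\mid X_K$. □

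## 4 Bayes-Ball for Requisite Information

The proof of the main theorem is complete. This section applies it to Theorem 3 of Shachter (1998), which identifies the information that might be needed to answer a query.

To make "needed" precise, take finite sets of states. An *instance* consists of a conditional probability table for each node, deterministic for the nodes in $F$, and evidence $x_K$ of positive probability. Its *answer* is $\Pr\{X_J\mid x_K\}$. Let $K_v$ be the set of observed nodes that are visited. The proof borrows two devices from Geiger et al (1990) and Shachter (1998): representing a choice of tables by an extra parent, and testing an observation by making its node unobserved.

**Theorem 2 (Bayes-Ball Requisite Sets)** *Two instances on the same states have the same answer if they agree on the tables of $T$ and the observations at $K_v$. This becomes false if any one of those tables or observations is exempted.*

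**Proof:** Given two such instances, add a root $s$ carrying a fair coin. Make it a parent of every node in $N\setminus T$, and let it select which instance's tables are used. Run the algorithm on this network with only $K_v$ observed. The marks are the same as before, because no visited node has changed status and $s$ has no child in $T$. Theorem 1 gives

$$\Pr\{X_J\mid X_s,X_K\}=\Pr\{X_J\mid X_{K_v}\},$$

so the two answers agree.

To see that the table of $i\in T$ is needed, take the coin model with evidence $E$, in which $\Pr\{H\mid E\}>0$. Replace $C_i$ by the constant $\{1\}$. This alters only the table of $i$, and the new table is deterministic. The event $E$ still occurs when all coins show 1. Lemma 2 still holds, since all it uses about the coins is that they are nonempty at unobserved probabilistic nodes. But now $1\in Y_i$ always, so $\Pr\{H\mid E\}=0$.

To see that the observation at $k\in K_v$ is needed, let $B'$ be $B$, with $k$ made probabilistic if $k\notin T$. Run the algorithm on $B'$ with $K\setminus\{k\}$ observed. All marks that the original run placed while $k$ was unmarked can still be placed. If $k\in T$, they produce a visit to $k$ from a parent. If $k\notin T$, they produce a visit to $k$, which is now probabilistic. Either way, $k$ is marked on the bottom. By the completeness proof, some finite model for $B'$ has two possible values of $X_K$ that differ only at $k$ and give different answers.

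If $k\in T$, then $B'=B$ and these are the required instances. Otherwise, in each of them replace the table of $k$ by the constant equal to its observed value. The evidence remains possible, and both are now instances for $B$. With $K$ observed, $B$ and $B'$ receive the same marks. Since $k\notin T$, the first paragraph applied to $B'$ shows that neither answer has changed. □

## 5 Conclusions

Each half of the Bayes-ball theorem uses one feature of the algorithm. At termination no rule can add a mark, and this divides the network into two conditionally independent sides. Every mark was placed by a rule, and this makes it a valid deduction in the coin model. Active paths, moral graphs, and the set of functionally determined nodes are never needed.

The coin model depends only on $B$ and $K$, and each of its variables takes at most three values with positive probability. It does not address the separate question of completeness within a prescribed family, such as the binary or Gaussian distributions. The extension of Bayes-ball to influence diagrams is also not treated here.
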